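# Relative Information Radius of Order α

Claude

*Autonomous unpublished manuscript*

**Summary.** Sibson [14] proved that the information radius of every order $\alpha$ is attained at exactly one probability measure. He also introduced the relative radius, whose centre must lie in a prescribed family, and treated two families at order 1. Here his theorem is extended to every *Pythagorean* family, which is, roughly, a closed family for which the order 1 form of his identity holds. Such a family has a *degree* $d\in[1,\infty]$, and the unrestricted case has $d=1$. If the relative radius is finite, and $\alpha\ge1$ or $\alpha>1-1/d$, there is exactly one centre $\nu_0$. The loss incurred at another member $\nu$ then lies between the information gains $I_1(\nu_0|\nu)$ and $I_\beta(\nu_0|\nu)$, where $\beta=1+d(\alpha-1)$.

For every nontrivial closed exponential family on a finite set, uniqueness fails at each order $\alpha<1-1/d$, and $\beta$ is best possible at finite orders above this threshold. Those of finite degree are characterised geometrically. A hierarchical model on finite alphabets with $k$ generators has degree $k$ if it is decomposable, and infinite degree otherwise. Its centres are unique for all data exactly when $\alpha>1-1/k$ in the first case, and exactly when $\alpha\ge1$ in the second.

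## 1. Information Gain and Projection

Let $(X,\mathscr E)$ be a measurable space. Logarithms are natural, $\rho(f)$ denotes $\int f\,d\rho$, and convergence of measures means convergence in variation distance.

**Definition 1.1.** Let $\mu,\nu$ be probability measures with densities $p,q$ relative to some $\lambda$. The *information gain of order* $\alpha$ is

$$I_\alpha(\mu|\nu)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\,d\lambda\qquad(0<\alpha<\infty,\ \alpha\ne1),$$

with $I_1(\mu|\nu)=\int p\log(p/q)\,d\lambda$ and $I_\infty(\mu|\nu)=\log\operatorname{ess\,sup}_\mu(p/q)$. For $\alpha\ge1$ the value is $+\infty$ unless $\mu\ll\nu$. For $\alpha<1$ absolute continuity is not required. We write $I$ for $I_1$.

The following facts are standard; see [5]. Each $I_\alpha(\mu|\nu)$ is nonnegative, vanishes only for $\mu=\nu$, and does not increase on passing to marginals. The function $I$ is jointly convex and jointly lower semicontinuous. By Pinsker's inequality, $I(\mu_n|\nu_n)\to0$ implies $\mu_n-\nu_n\to0$. Finally, for a mixture $\bar\rho=\sum w_i\rho_i$,

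$$\sum w_iI(\rho_i|\nu)=\sum w_iI(\rho_i|\bar\rho)+I(\bar\rho|\nu).\tag{1}$$

For $\alpha\neq1$, put $\varepsilon=1$ if $\alpha<1$ and $\varepsilon=-1$ if $\alpha>1$. Put

$$c_\alpha=\frac{\alpha}{|\alpha-1|}=\frac1{|\alpha-1|}-\varepsilon,\qquad c_\infty=1.$$

**Lemma 1.2.** *For $\alpha\in(0,\infty]$, $\alpha\ne1$,*

$$\varepsilon I_\alpha(\mu|\nu)=\inf\{c_\alpha I(\rho|\mu)+\varepsilon I(\rho|\nu):\ I(\rho|\mu)<\infty\}.\tag{2}$$

*If $\alpha<1$ and $I_\alpha(\mu|\nu)<\infty$, let $\tau_\nu$ be the probability measure with density proportional to $p^\alpha q^{1-\alpha}$. Then, for every $\rho$,*

$$c_\alpha I(\rho|\mu)+I(\rho|\nu)=I_\alpha(\mu|\nu)+\frac{I(\rho|\tau_\nu)}{1-\alpha}.\tag{3}$$

*Proof.* For finite $\alpha$, (2) is Theorem 30 of van Erven and Harremoës [5]. Equation (3) follows by integrating the corresponding identity between logarithms of densities.

For $\alpha=\infty$ we have $I(\rho|\nu)-I(\rho|\mu)=\rho(\log(p/q))\le I_\infty(\mu|\nu)$. If $a<I_\infty(\mu|\nu)$, taking $\rho$ to be $\mu$ conditioned on $\{p>e^aq\}$ makes this difference at least $a$. ⌟

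For a nonempty family $\mathscr R$ of probability measures, let $\mathscr P$ be the set of probability measures $\rho$ such that $I(\rho|\nu)<\infty$ for some $\nu\in\mathscr R$.

**Definition 1.3.** The family $\mathscr R$ is *Pythagorean* if it is closed, $\mathscr P$ is convex, and each $\rho\in\mathscr P$ has a *projection* $\Pi\rho\in\mathscr R$ satisfying

$$I(\rho|\nu)=I(\rho|\Pi\rho)+I(\Pi\rho|\nu)\qquad\text{for all }\nu\in\mathscr R.\tag{4}$$

It follows that $I(\rho|\Pi\rho)$ is finite, that $\Pi\rho$ is unique, and that $\Pi$ fixes each member of $\mathscr R$.

**Definition 1.4.** The *degree* of a Pythagorean family is the least real number $d\ge1$ such that

$$I(\Pi\rho'|\Pi\rho)\le d\,I(\rho'|\rho)\qquad\text{for all }\rho,\rho'\in\mathscr P.$$

If there is no such number, the degree is $\infty$, and $1/d$ is read as $0$.

The family of all probability measures is Pythagorean of degree 1. Other examples occupy §§ 2–4. The next lemma expresses the problem of order $\alpha$ in terms of $\Pi$.

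**Lemma 1.5.** *Let $\mathscr R$ be Pythagorean, let $\alpha\in(0,\infty]$, $\alpha\ne1$, and suppose that $I_\alpha(\mu|\nu_1)<\infty$ for some $\nu_1\in\mathscr R$. Put*

$$\mathscr D=\{\rho\in\mathscr P: I(\rho|\mu)<\infty\},\qquad G(\rho)=c_\alpha I(\rho|\mu)+\varepsilon I(\rho|\Pi\rho).$$

*Then $\mathscr D$ is nonempty and convex, $G$ is finite and bounded below on $\mathscr D$, and*

$$\varepsilon I_\alpha(\mu|\nu)=\inf_{\rho\in\mathscr D}\{G(\rho)+\varepsilon I(\Pi\rho|\nu)\}\qquad(\nu\in\mathscr R).\tag{5}$$

*If $\bar\rho=w_1\rho_1+w_2\rho_2$ is a mixture of members of $\mathscr D$ with positive weights, then*

$$\sum w_iG(\rho_i)-G(\bar\rho)=\frac{A}{|\alpha-1|}-\varepsilon B,\tag{6}$$

*where $A=\sum w_iI(\rho_i|\bar\rho)$ and $B=\sum w_iI(\Pi\rho_i|\Pi\bar\rho)$ are finite.*

*Proof.* Convexity of $\mathscr D$ and finiteness of $G$ are clear.

If $\alpha<1$, measures outside $\mathscr P$ contribute $+\infty$ to (2), so (5) follows from (4). Taking $\nu=\nu_1$ shows that $\mathscr D$ is nonempty, and $G\ge0$.

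If $\alpha>1$, then (2) at $\nu_1$ shows that every $\rho$ with $I(\rho|\mu)<\infty$ belongs to $\mathscr P$. Hence $\mu\in\mathscr D$, (5) follows from (4), and $G\ge-I_\alpha(\mu|\nu_1)$.

For the last assertion, note that $A\le\log2$. Evaluating $\sum w_iI(\rho_i|\Pi\bar\rho)$ by (1) and by (4) gives

$$A+I(\bar\rho|\Pi\bar\rho)=\sum w_iI(\rho_i|\Pi\rho_i)+B.$$

Thus $B$ is finite. Applying (1) again with $\nu=\mu$, the left side of (6) becomes $c_\alpha A+\varepsilon(A-B)$, as required. ⌟

## 2. Relative Information Radius

Let $\mu_1,\dots,\mu_n$ be probability measures with densities $p_i$, and let $w_1,\dots,w_n$ be positive weights with sum 1. We call these the *data*. Put

$$K_\alpha(\nu)=\frac1{\alpha-1}\log\sum w_i\,e^{(\alpha-1)I_\alpha(\mu_i|\nu)},$$

with $K_1(\nu)=\sum w_iI(\mu_i|\nu)$ and $K_\infty(\nu)=\max_iI_\infty(\mu_i|\nu)$.

Let $\mu$ be the probability measure with density proportional to $(\sum w_ip_i^\alpha)^{1/\alpha}$, or to $\max p_i$ if $\alpha=\infty$. Theorem 2.2 of [14] says that $\mu$ is the only minimiser of $K_\alpha$, because

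$$K_\alpha(\nu)-K_\alpha(\mu)=I_\alpha(\mu|\nu).\tag{7}$$

With the conventions of Definition 1.1, this identity holds for every $\nu$.

**Definition 2.1.** The *rel $\mathscr R$ information radius of order* $\alpha$ is $\inf_{\nu\in\mathscr R}K_\alpha(\nu)$. When it is finite, a member of $\mathscr R$ attaining it is called a *centre*.

The following theorem is the main result.

**Theorem 2.2.** *Let $\mathscr R$ be a Pythagorean family of degree $d$, and let $\alpha\in(0,\infty]$ satisfy $\alpha\ge1$ or $\alpha>1-1/d$. Put*

$$\beta=1+d(\alpha-1),$$

*with $\beta=1$ when $\alpha=1$. If the rel $\mathscr R$ information radius is finite, there is exactly one centre $\nu_0$. For every $\nu\in\mathscr R$,*

$$I_\beta(\nu_0|\nu)\le K_\alpha(\nu)-K_\alpha(\nu_0)\le I_1(\nu_0|\nu)\qquad\text{if }\alpha\le1,$$

$$I_1(\nu_0|\nu)\le K_\alpha(\nu)-K_\alpha(\nu_0)\le I_\beta(\nu_0|\nu)\qquad\text{if }\alpha\ge1.$$

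*Proof.* By (7), we may replace $K_\alpha(\nu)$ by $I_\alpha(\mu|\nu)$. The case $\alpha=1$ is then (4), so suppose $\alpha\ne1$. The number $\beta$ is positive and lies on the same side of 1 as $\alpha$. In (6) we have $A\ge B/d$, and therefore

$$\sum w_iG(\rho_i)-G(\bar\rho)\ge c_\beta\sum w_iI(\Pi\rho_i|\Pi\bar\rho),\qquad c_\beta>0.\tag{8}$$

*Construction of $\nu_0$.* Let $g=\inf_{\mathscr D}G$, and take any sequence $\rho_m\in\mathscr D$ with $G(\rho_m)\to g$. Apply (8) to $\rho_l,\rho_m$ with equal weights. The left side is at most $\frac12(G(\rho_l)+G(\rho_m))-g$, so Pinsker's inequality shows that $\Pi\rho_m$ is a Cauchy sequence. Let $\nu_0\in\mathscr R$ be its limit.

*The bound of order $\beta$.* Fix $\rho\in\mathscr D$. Choose $t_m\in(0,1)$ with $t_m\to0$ and $(G(\rho_m)-g)/t_m\to0$. Put $\bar\rho_m=(1-t_m)\rho_m+t_m\rho$. Since $G(\bar\rho_m)\ge g$, (8) gives

$$\begin{aligned}
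&(1-t_m)(G(\rho_m)-g)+t_m(G(\rho)-g)\\
&\qquad\ge c_\beta\{(1-t_m)I(\Pi\rho_m|\Pi\bar\rho_m)+t_mI(\Pi\rho|\Pi\bar\rho_m)\}.
\end{aligned}$$

The left side tends to zero. Hence $I(\Pi\rho_m|\Pi\bar\rho_m)\to0$, and $\Pi\bar\rho_m\to\nu_0$. Now discard the first term on the right, divide by $t_m$, and use lower semicontinuity. This yields

$$G(\rho)\ge g+c_\beta I(\Pi\rho|\nu_0).\tag{9}$$

In particular $I(\Pi\rho|\nu_0)$ is finite. Insert (9) in (5), and apply (2) at order $\beta$:

$$\varepsilon I_\alpha(\mu|\nu)\ge g+\inf_{\rho\in\mathscr D}\{c_\beta I(\Pi\rho|\nu_0)+\varepsilon I(\Pi\rho|\nu)\}\ge g+\varepsilon I_\beta(\nu_0|\nu).\tag{10}$$

*The bound of order 1.* We show that

$$\varepsilon I_\alpha(\mu|\nu)\le g+\varepsilon I(\nu_0|\nu).\tag{11}$$

If $\alpha>1$, (5) bounds the left side by $G(\rho_m)-I(\Pi\rho_m|\nu)$. Lower semicontinuity gives (11).

If $\alpha<1$, then $d$ is finite. Since $B\le dA$, the right side of (6) is at least $d\,c_\beta A$. So $\rho_m$ is itself a Cauchy sequence, with limit $\rho_0$, say. By lower semicontinuity,

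$$c_\alpha I(\rho_0|\mu)+I(\rho_0|\nu_0)\le g.$$

Thus $\rho_0\in\mathscr D$, and by (4) the left side equals $G(\rho_0)+I(\Pi\rho_0|\nu_0)$. It follows that $G(\rho_0)=g$ and $\Pi\rho_0=\nu_0$. Taking $\rho=\rho_0$ in (5) gives (11).

At $\nu=\nu_0$, (10) and (11) show that $g=\varepsilon I_\alpha(\mu|\nu_0)$. They are therefore the stated inequalities. The lower bound is positive for $\nu\ne\nu_0$, so $\nu_0$ is the only centre. ⌟

When $\mathscr R$ consists of all probability measures, $\beta=\alpha$ and the bound of order $\beta$ is the equality (7).

Sibson admits only measures $\nu\gg\mu$. This makes no difference to Theorem 2.2, provided that $\mathscr R$ contains such a $\nu$. For $\alpha\ge1$ this is clear, and for $\alpha<1$, (9) gives $\mu\ll\tau_\nu\ll\Pi\tau_\nu\ll\nu_0$. The non-uniqueness results below refer to the whole closed family, as in Definition 2.1.

Below order 1, the place of Sibson's formula for the centre is taken by a geometrically convergent iteration.

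**Corollary 2.3.** *In Theorem 2.2 let $1-1/d<\alpha<1$, and put $T\nu=\Pi\tau_\nu$. If $\nu\in\mathscr R$ and $I(\nu_0|\nu)<\infty$, then*

$$K_\alpha(T^m\nu)-K_\alpha(\nu_0)\le I(\nu_0|T^m\nu)\le\{d(1-\alpha)\}^m\,I(\nu_0|\nu).$$

*Proof.* By (11), $I_\alpha(\mu|\nu)$ is finite, and by (3), $\tau_\nu\in\mathscr P$. Put $\rho=\rho_0$ in (3) and use (4):

$$I(\rho_0|\tau_\nu)=(1-\alpha)\{g+I(\nu_0|\nu)-I_\alpha(\mu|\nu)\}\le(1-\alpha)I(\nu_0|\nu).$$

Also $I(\nu_0|T\nu)\le d\,I(\rho_0|\tau_\nu)$ by Definition 1.4. Induction gives the second inequality, and Theorem 2.2 gives the first. ⌟

As an example, let $\mathscr R$ be the nonsingular normal laws on a Euclidean space. This family is closed. Every $\rho\in\mathscr P$ is absolutely continuous with finite second moments, so $I(\rho|\nu)$ is finite for all $\nu\in\mathscr R$, and $\mathscr P$ is convex. Matching the mean and covariance gives (4). Thus the uniqueness in Lemma 3.7 of [14] extends to every $\alpha\in[1,\infty]$ at which the radius is finite.

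It does not extend to any $\alpha<1$. Take two equally weighted normal laws with identity covariance and means $\pm ae_1$. The radius is at most $(\log2)/(1-\alpha)$, and a unique centre would have mean zero by symmetry. For a centred normal law with first variance $\sigma^2$, the integral in Definition 1.1 for the first marginals is

$$\frac{\sigma^\alpha}{(\alpha\sigma^2+1-\alpha)^{1/2}}\exp\left\{-\frac{\alpha(1-\alpha)a^2}{2(\alpha\sigma^2+1-\alpha)}\right\}.$$

This tends to zero uniformly in $\sigma$ as $a\to\infty$, so for large $a$ no such law is a centre.

Several parts of this section have precedents.

- For products of two factors on finite alphabets, Lapidoth and Pfister [9] use the functional $G$. They prove uniqueness for $\alpha>1/2$ and show that it can fail for $\alpha\le1/2$. Tomamichel and Hayashi [15] treat product and three-variable Markov families by convex parametrisation, in restricted ranges of orders. Tsai et al. [16] prove linear convergence of an alternating algorithm for two factors.
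- For exponential families, the equation $\nu=\Pi\tau_\nu$ and the preference for one mode of a mixture are discussed by Minka [11]. In finite dimensions, at an interior stationary point, the bounds of order 1 follow from the relative convexity and smoothness results of Guilmeau, Chouzenoux and Elvira [7].
- The Pythagorean theorems of order $\alpha$ in [5, 8] concern families whose convexity is adapted to $\alpha$. Nakiboğlu [12] develops the unrestricted theory, and in [13] obtains two-sided bounds of orders 1 and $\alpha$ for the unrestricted Augustin mean.
- The Cauchy sequence argument goes back to Csiszár [3]. The passage from an entropy inequality to (10) is of the kind used by Carlen and Cordero-Erausquin [2].

To my knowledge, the threshold and the bound of order $\beta$ for general families are new, as are the converse and classification results that follow.

## 3. Exponential Families

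In this section $X$ is finite and $\lambda$ is a strictly positive probability measure. Let $L$ be a linear space of functions on $X$ which properly contains the constants. Let $\mathscr R_+$ consist of the measures $\lambda e^h/\lambda(e^h)$ with $h\in L$, and let $\mathscr R$ be its closure.

We use the following classical result; see Csiszár and Shields [4, § 3]. For every probability measure $\rho$, exactly one member $\Pi\rho$ of $\mathscr R$ gives each function in $L$ the same integral as $\rho$ does. It satisfies (4), and it lies in $\mathscr R_+$ when $\rho$ is strictly positive. Thus $\mathscr R$ is Pythagorean, and by compactness $\Pi$ is continuous.

Put $\Phi(\rho)=I(\rho|\lambda)$ and $\Psi(\rho)=I(\Pi\rho|\lambda)$. Both are continuous, and $I(\rho|\Pi\rho)=\Phi(\rho)-\Psi(\rho)$. For strictly positive $\mu$ and finite $\alpha\ne1$, it follows that

$$|\alpha-1|\,G(\rho)=\Phi(\rho)+(\alpha-1)\Psi(\rho)-\alpha\,\rho(\log(\mu/\lambda)).\tag{12}$$

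**Lemma 3.1.** *The degree is*

$$d=\sup\frac{\operatorname{Var}_\rho f}{\operatorname{Var}_{\Pi\rho}f}=\sup\frac{\rho(f^2)}{(\Pi\rho)(f^2)},$$

*where $\rho$ is strictly positive and $f\in L$ is nonconstant. For real $c>0$, the function $c\Phi-\Psi$ is convex on the open simplex if and only if $c\ge d$.*

*Proof.* Call the first supremum $d'$. Taking $\rho\in\mathscr R_+$ shows that $d'\ge1$. Since $\rho$ and $\Pi\rho$ give $f$ the same mean, and $L$ contains the constants, the two suprema agree.

On the open simplex, $\Psi(\rho)=\max_{h\in L}\{\rho(h)-\log\lambda(e^h)\}$. The gradients of $\Phi$ and $\Psi$ are $\log(\rho/\lambda)$ and $\log(\Pi\rho/\lambda)$, modulo constants. Their first-order Taylor remainders at $\rho$, evaluated at $\rho'$, are therefore $I(\rho'|\rho)$ and $I(\Pi\rho'|\Pi\rho)$.

Hence $c\Phi-\Psi$ is convex exactly when $I(\Pi\rho'|\Pi\rho)\le cI(\rho'|\rho)$ for all strictly positive pairs. This inequality then extends to all pairs: mix both measures with a small multiple of $\lambda$, and use joint convexity and lower semicontinuity.

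In a direction $w$ of total mass zero, the second derivatives are

$$\Phi''(w,w)=\sum_x\frac{w(x)^2}{\rho(x)},\qquad\Psi''(w,w)=\max_f\frac{w(f)^2}{\operatorname{Var}_{\Pi\rho}f}.$$

The latter holds because the Hessian of the Legendre transform of a cumulant function is the inverse covariance matrix. By the Cauchy–Schwarz inequality, the maximum of $w(f)^2/\Phi''(w,w)$ over $w\ne0$ is $\operatorname{Var}_\rho f$. Convexity is therefore equivalent to $c\ge d'$, and $d=d'$. ⌟

**Theorem 3.2.**

(i) *If $0<\alpha<1-1/d$, there is a single strictly positive measure $\mu$ which has at least two centres.*

(ii) *If $1-1/d<\alpha<\infty$ and $\alpha\ne1$, then $\beta$ cannot be replaced in Theorem 2.2 by any order $\gamma$ strictly between $1$ and $\beta$.*

*Proof.* (i) Since $1/(1-\alpha)<d$, the function $\Gamma=\Phi-(1-\alpha)\Psi$ is not convex on the open simplex. Choose a strictly positive $\rho$ at which $\Gamma$ exceeds its convex envelope on the closed simplex. Let $\ell$ be an affine function supporting the envelope at $\rho$.

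Then $\Gamma-\ell\ge0$. By continuity and Carathéodory's theorem, $\rho$ is a mixture of zeros of $\Gamma-\ell$. It is not itself a zero, so there are two distinct zeros $\rho_1,\rho_2$.

Choose $\mu$ so that the functional $\rho\mapsto\alpha\rho(\log(\mu/\lambda))$ differs from $\ell$ by a constant. By (12), both $\rho_i$ minimise $G$. By (5), both $\Pi\rho_i$ are centres and $I_\alpha(\mu|\Pi\rho_i)=G(\rho_i)$. Equation (3) now gives $\rho_i=\tau_{\Pi\rho_i}$, so the two centres are distinct.

(ii) Choose $\rho,f$ as in Lemma 3.1 with

$$\frac{\operatorname{Var}_\rho f}{\operatorname{Var}_{\Pi\rho}f}>\frac{\gamma-1}{\alpha-1}.$$

Define $\mu$ by $\mu^\alpha\propto\rho\,(\Pi\rho)^{\alpha-1}$. By (12), $G$ is stationary at $\rho$, and by (8) it is convex. So $\rho$ minimises $G$, and the construction in Theorem 2.2 gives $\nu_0=\Pi\rho$.

Let $\nu_t\propto\nu_0e^{tf}$. As $t\to0$,

$$\begin{aligned}
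I_\alpha(\mu|\nu_t)-I_\alpha(\mu|\nu_0)&=\frac{\log\rho(e^{(1-\alpha)tf})}{\alpha-1}+\log\nu_0(e^{tf})\\
&=\tfrac12t^2\{\operatorname{Var}_{\nu_0}f+(\alpha-1)\operatorname{Var}_\rho f\}+o(t^2).
\end{aligned}$$

On the other hand, $I_\gamma(\nu_0|\nu_t)=\frac12t^2\gamma\operatorname{Var}_{\nu_0}f+o(t^2)$. For small $t\ne0$, the first expression exceeds the second if $\alpha>1$, and is less than it if $\alpha<1$. ⌟

The argument in (i) is related to the theory of Chebyshev sets; compare [1]. No claim is made for a general exponential family at the single order $\alpha=1-1/d<1$.

By Theorems 2.2 and 3.2, uniqueness for all data holds at some order below 1 exactly when $d$ is finite. The next theorem decides when this is so.

Call a subset of $X$ *facial* if it is the zero set of a nonnegative member of $L$. For $S\subseteq X$, let $\bar S$ be the common zero set of the members of $L$ vanishing on $S$. If $X$ is represented by its sufficient statistics, facial sets correspond to faces of their convex hull, and $\bar S$ consists of the points in the affine span of $S$.

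If $U$ is not facial, no member of $L$ vanishing on $U$ is strictly positive on $X\setminus U$. Separating a subspace from the open positive orthant gives the following fact.

(∗) *If $U$ is not facial, some probability measure $\sigma$ on $X\setminus U$ annihilates every member of $L$ which vanishes on $U$.*

**Theorem 3.3.** *The degree is finite if and only if $\overline{\{h\ge0\}}$ is facial for every $h\in L$. In particular, its finiteness does not depend on $\lambda$.*

*Proof.* Suppose that the condition holds. Let $\rho$ be strictly positive, and write $\nu=\Pi\rho=\lambda e^h$. Let $h_1>\dots>h_m$ be the values of $h$, and put $S_j=\{h\ge h_j\}$ and $S_0=\emptyset$. Each $\bar S_j$ is facial.

Given $x$, let $j\ge1$ be the least index with $x\in\bar S_j$. On $L$, evaluation at $x$ is a linear combination of evaluations at points of $S_j$. Hence

$$f(x)^2\le C\sum_{y\in S_j}f(y)^2\le C'e^{-h_j}\nu(f^2)\qquad(f\in L).$$

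Let $b\in L$ be nonnegative with zero set $\bar S_{j-1}$. Then $b(x)>0$ and

$$\rho(x)b(x)\le\rho(b)=\nu(b)\le C''e^{h_j}.$$

The function $b$ and the constants may be chosen to depend only on $L$, $\lambda$ and the triple $(x,S_j,S_{j-1})$, for which there are finitely many possibilities. Multiplying and summing over $x$ bounds $\rho(f^2)/\nu(f^2)$ uniformly. So $d<\infty$.

Conversely, let $S=\{h\ge0\}$ and suppose that $\bar S$ is not facial. Apply (∗) to $\bar S$. The measure $\sigma$ annihilates all members of $L$ vanishing on $S$, so it agrees on $L$ with a signed measure $\sigma'$ carried by $S$. Choose $c>0$ with $c|\sigma'|<\lambda$ pointwise. For $t>0$ put

$$Z_t=\lambda(e^{th}),\qquad\nu_t=\lambda e^{th}/Z_t,\qquad\rho_t=\nu_t+c(\sigma-\sigma')/Z_t.$$

Then $\rho_t$ is a strictly positive probability measure with projection $\nu_t$. Since $\sigma$ is carried by $X\setminus\bar S$, some $f\in L$ vanishes on $S$ and has $\sigma(f^2)>0$. Now $Z_t\rho_t(f^2)\ge c\,\sigma(f^2)$, whereas $Z_t\nu_t(f^2)\to0$ as $t\to\infty$. Thus $d=\infty$. ⌟

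**Theorem 3.4.** *If $L$ consists of all functions constant on the blocks of some partition, then $d=1$. Otherwise $d\ge2$. Consequently, at any order $0<\alpha<1/2$, centres are unique for all data if and only if $L$ comes from a partition.*

*Proof.* In the first case $f^2\in L$ whenever $f\in L$, so $d=1$ by Lemma 3.1.

In the second case we may assume $d<\infty$. By Lemma 3.1 we may also identify points which $L$ does not separate. Call $y$ a *vertex* if $\{y\}$ is facial. These are the vertices of the convex hull mentioned above, so a member of $L$ vanishing at all of them is zero. For a vertex $y$ we have $\Pi\delta_y=\delta_y$, and Definition 1.4 gives

$$(\Pi\rho)(y)\ge\rho(y)^d.\tag{13}$$

Suppose that every set of vertices were facial. Then every point would be a vertex and every set $X\setminus\{y\}$ would be facial, so $L$ would contain all functions. This is excluded. Hence there is a minimal non-facial set $S$ of vertices, and $|S|\ge2$.

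By (∗), a probability measure $\sigma$ on $X\setminus S$ agrees on $L$ with a signed measure $\sigma'$ on $S$. For $x\in S$, take a nonnegative $b_x\in L$ with zero set $S\setminus\{x\}$. Then $\sigma'(x)b_x(x)=\sigma(b_x)>0$. Thus $\sigma'$ is a probability measure, and we can fix $x\in S$ with $0<\sigma'(x)\le1/2$.

Every $\nu\in\mathscr R_+$, and by continuity every $\nu\in\mathscr R$, satisfies

$$\prod_{y\in S}\left(\frac{\nu(y)}{\lambda(y)}\right)^{\sigma'(y)}=\prod_{z:\,\sigma(z)>0}\left(\frac{\nu(z)}{\lambda(z)}\right)^{\sigma(z)}.$$

Let $\rho$ give mass $t<1/2$ to $x$ and spread the rest uniformly over $S\setminus\{x\}$, and take $\nu=\Pi\rho$. By (13), the left side is at least a positive constant times $t^{d\sigma'(x)}$. Since $\nu(b_x)=tb_x(x)$, the right side is $O(t)$. Letting $t\to0$ gives $d\sigma'(x)\ge1$, so $d\ge2$.

The last assertion follows from Theorems 2.2 and 3.2. ⌟

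Every degree in $[2,\infty)$ occurs. Take $X=\{0,1,2\}$, with $L$ the affine functions and $\lambda\propto(1,c,1)$. At mean $m$, the supremum of the variance is $m(2-m)$. For the member proportional to $(1,cz,z^2)$, the ratio of this to the actual variance is

$$\frac{2c(1+z^2)+(c^2+4)z}{c(1+z^2)+4z}.$$

Its supremum over $z>0$ is $d=\max(2,\,1+c/2)$.

## 4. Hierarchical Models

Let $V$ be finite and $X=\prod_{v\in V}X_v$, where each $X_v$ is a standard Borel space with at least two points. Fix two points $0,1$ in each factor. Let $C_1,\dots,C_k$ be nonempty sets covering $V$, none contained in another. They are called the *generators*.

The generators are *decomposable* if they can be numbered so that, with

$$H_j=C_1\cup\dots\cup C_{j-1},\qquad S_j=C_j\cap H_j,\qquad R_j=C_j\setminus S_j,$$

each $S_j$ with $j\ge2$ lies in some $C_i$ with $i<j$. That inclusion is then proper, and every $R_j$ is nonempty. The *decomposable model* consists of the measures

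$$\nu(dx)=\prod_{j=1}^k\nu_j(dx_{R_j}|x_{S_j}),$$

where the $\nu_j$ are arbitrary probability kernels. Sibson's product families, inhomogeneous Markov chains and Markov fields on trees are examples.

**Theorem 4.1.** *A decomposable model with $k$ generators is Pythagorean of degree $k$. For $\alpha\in(0,\infty]$, all data of finite relative radius have exactly one centre if and only if $\alpha>1-1/k$.*

*Proof.* For any probability measure $\rho$, let $\rho_j$ be the conditional law of $x_{R_j}$ given $x_{S_j}$. Let $\Pi\rho$ be the product of these kernels. Since each $S_j$ with $j\ge2$ lies in an earlier generator, induction shows that $\Pi\rho$ and $\rho$ have the same marginal on every $C_j$.

For $\nu$ in the model, the chain rule expresses $I(\rho|\nu)$ as a sum over $j$. The $j$-th term is the mean information gain, relative to $\nu_j$, of the conditional law of $x_{R_j}$ given $x_{H_j}$. Given $x_{S_j}$, this conditional law has average $\rho_j$. Splitting each term by the integral form of (1), we obtain

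$$I(\rho|\nu)=I(\rho|\Pi\rho)+\sum_j\int I\bigl(\rho_j(\cdot|x_{S_j})\,\big|\,\nu_j(\cdot|x_{S_j})\bigr)\,d\rho.$$

By the chain rule and the equality of marginals, the last sum is $I(\Pi\rho|\nu)$. This proves (4). In the corresponding sum for $I(\Pi\rho'|\Pi\rho)$, the $j$-th term is at most the information gain between the $C_j$-marginals. Hence, for all probability measures $\rho,\rho'$,

$$I(\Pi\rho'|\Pi\rho)\le k\,I(\rho'|\rho).\tag{14}$$

If $\bar\rho$ is a mixture in which $\rho\in\mathscr P$ has positive weight, then (4) and (14) give $I(\rho|\Pi\bar\rho)<\infty$. By convexity of $I$, it follows that $\mathscr P$ is convex.

To prove closedness, let members $\eta_m$ of the model converge to $\rho$, and put $\bar\rho_m=\frac12(\eta_m+\rho)$. Both $I(\eta_m|\bar\rho_m)$ and $I(\rho|\bar\rho_m)$ are bounded by the variation distance between $\eta_m$ and $\rho$. By (14), $I(\eta_m|\Pi\bar\rho_m)$ and $I(\Pi\rho|\Pi\bar\rho_m)$ tend to zero. Hence $\eta_m\to\Pi\rho$, and $\rho=\Pi\rho$ belongs to the model. So the model is Pythagorean and $d\le k$.

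For the reverse inequality we use parities, as in secret sharing. For $b\in\{0,1\}$, define a member $\nu^b$ of the model, carried by $\{0,1\}^V$, by choosing each $x_{R_j}$ uniformly subject to

$$\sum_{v\in C_j}x_v\equiv b\pmod2.$$

A proper subset of the coordinates of a uniform vector of given parity is uniform. By induction, therefore, $x_{S_j}$ is uniform under $\nu^b$, and $x_{C_j}$ is uniform among the vectors of parity $b$.

Thus $\mu=\frac12(\nu^0+\nu^1)$ has uniform marginals on the generators, and $\Pi\mu$ is the uniform measure $u$ on $\{0,1\}^V$. We have $I(\nu^b|\mu)=\log2$ and $I(\nu^b|u)=k\log2$. Hence $d=k$, and Theorem 2.2 gives existence and uniqueness for $\alpha>1-1/k$.

Now let $0<\alpha\le1-1/k$, so that $c_\alpha\le k-1$, and take this $\mu$ as the data. If $y=I(\rho|\mu)$ is finite, then $I(\rho|u)=y+(k-1)\log2$. By (4) and (14),

$$I(\rho|\Pi\rho)=I(\rho|u)-I(\Pi\rho|\Pi\mu)\ge(k-1)(\log2-y).$$

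It follows that

$$G(\rho)\ge c_\alpha y+(k-1)\max(\log2-y,\,0)\ge c_\alpha\log2.$$

By (5), the radius is at least $c_\alpha\log2$. But $I_\alpha(\mu|\nu^b)=c_\alpha\log2$ for both values of $b$, so there are two centres. ⌟

Suppose now that every $X_v$ is finite. For arbitrary generators, the *hierarchical model* is the closed exponential family with $\lambda$ uniform and $L$ spanned by the functions of the individual $x_{C_j}$.

For decomposable generators this is the model of Theorem 4.1. Indeed, products of strictly positive kernels lie in $\mathscr R_+$. Conversely, a member of $\mathscr R_+$ has the same marginals on the generators as the product of its conditional laws, and so equals that product. Both models are the closure of this common set.

**Theorem 4.2.** *A hierarchical model on finite alphabets which is not decomposable has infinite degree. Its centres are unique for all data if and only if $\alpha\ge1$.*

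*Proof.* Join two elements of $V$ when they lie in a common generator. The generators are decomposable if and only if this graph is chordal and every complete set lies in a generator; see Lauritzen [10, § 2.2]. Hence there is a set $W=\{1,\dots,m\}$ of one of two kinds:

(a) $m\ge3$, and $W$ lies in no generator although each of its proper subsets lies in one;

(b) $m\ge4$, and $1,\dots,m$ is a cycle without a chord.

Identify $\{0,1\}^W$ with the set of binary configurations vanishing outside $W$. This set is facial. If $Y$ is any facial set, with defining function $b\ge0$, then for $h\in L$ and large $M$,

$$Y\cap\{h\ge0\}=\{h-Mb\ge0\}.$$

We shall find a set $S$ of this form, a function $f\in L$ vanishing on $S$, and two probability measures which agree on $L$. The first will be carried by $S$, and the second will charge a point where $f\ne0$. Every nonnegative member of $L$ vanishing on $S$ then vanishes at that point, which lies outside $\bar S$. So $\bar S$ is not facial, and Theorem 3.3 gives $d=\infty$.

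(a) The restrictions of $L$ to $Y=\{0,1\}^W$ are the functions with equal sums over the even and the odd configurations. Let $h$ be $0$ on the odd configurations, $2^{m-1}-1$ at the zero configuration, and $-1$ on the other even ones. Then $S$ consists of the odd configurations and zero.

The uniform measures on the odd and on the even configurations agree on $L$. Take $f$ equal to $1$ and $-1$ at two nonzero even configurations, and zero elsewhere on $Y$.

(b) Let $Y\subseteq\{0,1\}^W$ be defined by

$$x_2\le x_1,\qquad x_2\le x_3,\qquad x_4\le x_3,\qquad x_4=x_5=\dots=x_m,\qquad x_m\le x_1.$$

Each individual condition involves one edge, so $Y$ is facial. Written as words $x_1x_2x_3x_4$, its points are

$$0000,\quad1000,\quad0010,\quad1010,\quad1110,\quad1011,\quad1111.$$

For $h=2-2x_1-2x_3+x_2+x_4$ we obtain $S=\{0000,1000,0010,1111\}$. The uniform measures on $\{1000,0010,1111\}$ and on $\{0000,1110,1011\}$ have the same marginal on each edge of the cycle. Since the cycle has no chord, they agree on $L$. The function $f=x_2-x_4$ vanishes on $S$ but not at $1110$.

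Thus $d=\infty$ in both cases. The relative radius is always finite, since $\lambda\in\mathscr R$, and the last assertion follows from Theorems 2.2 and 3.2. ⌟

At order 1 every hierarchical model on finite alphabets has unique centres. Decomposability shows itself there in the algebraic form of the projection, as in the work of Geiger, Meek and Sturmfels [6] on graphical models. Theorems 4.1 and 4.2 characterise it by uniqueness alone: such a model is decomposable if and only if its centres are unique for all data at some order below 1.
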